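# Translational Polygon Containment and the Steady States of Geometric and Linear Programming Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for translational *containment* prune their search by repeatedly *restricting* the configuration spaces of pairs of polygons. We ask what sets this process converges to, assuming that the input is rational, set operations are exact, and polygons may touch.

For *geometric restriction*, the sets that can appear in the limit along a rational segment are exactly the effectively closed sets. All of them occur for three simple polygons in a simple container, with edges in any four prescribed rational directions. It is therefore undecidable whether geometric restriction terminates, and whether it ever detects infeasibility, although containment of three polygons takes polynomial time. The size parameter $s$ of Milenkovic and Daniels, which they believed to be finite, can be infinite. With two polygons, or with three edge directions, geometric restriction always terminates.

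*LP restriction* can also run forever. However, for $k$ polygons with up to $m$ vertices in a container with $n$ vertices, its feasible region converges to a polytope defined by $O(kmn+k^2m^2)$ inequalities, and this polytope can be computed exactly.

## 1 Introduction.

Cutting parts out of cloth or sheet metal leads to the translational containment problem: translate $k$ polygons into a container so that no two overlap. Exact algorithms keep, for each pair of polygons, a planar set $U_{ij}$ of relative positions that are still possible. They shrink these sets before they branch.

Milenkovic and Daniels [13] use two ways of shrinking them. Geometric restriction discards a relative position if some third polygon has no position compatible with it. LP restriction discards a relative position if it does not extend to a solution of the linear program formed from the convex hulls of all the sets.

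One restriction enables another, so it is natural to repeat them. The authors of [13] touch on this twice. They know of no combinatorial bound on the number of iterations of LP restriction. They also measure running times by the largest number $s$ of vertices that restrictions can create, and they believe that $s$ is finite. Behind both remarks lies the question of this paper: *what does restriction converge to?*

### 1.1 New Results.

The two restrictions have very different limits.

1. Geometric restriction of three simple polygons with four edge directions can converge, on a segment, to any effectively closed set (Theorem 6.1).
2. For these instances, termination and detection of infeasibility are undecidable, and $s$ can be infinite (Corollary 6.2). Neither "three" nor "four" can be lowered (Section 1.3).
3. LP restriction need not terminate, but its limit is always a computable polytope (Section 5).

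The constructions rely on exact fits. They do not affect the correctness of containment algorithms, which may stop restricting at any time.

### 1.2 Notation and Definitions.

#### 1.2.1 Configuration Spaces.

An *instance* consists of polygons $P_1,\dots,P_k$, $k\ge2$, and a bounded polygonal container $C$, all with rational vertices. Each polygon has at most $m$ vertices, and $C$ has $n$. Let $P_0$ be the closure of the complement of $C$, and write $A\oplus B=\{a+b\mid a\in A,\ b\in B\}$.

The set $U^{\rm init}_{ij}$ consists of all $t$ such that $P_i$ and $P_j+t$ have disjoint interiors. It is closed and polygonal. It may contain isolated segments and points, and we keep these.

A *configuration* is a list $\langle t_0,\dots,t_k\rangle$ with $t_0=(0,0)$. It is *valid* if $t_j-t_i\in U^{\rm init}_{ij}$ for all $i\ne j$. A *hypothesis* $\mathcal U$ is a list of planar sets $U_{ij}$, $i\neq j$, with $U_{ji}=-U_{ij}$.

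#### 1.2.2 Geometric Restriction.

For distinct $i,h,j$, a step of geometric restriction is

$$U_{ij}\leftarrow U_{ij}\cap(U_{ih}\oplus U_{hj}),\tag{1}$$

with $U_{ji}$ updated to match. A *round* performs every step once, in a fixed order. We start from $\mathcal U^{\rm init}$. Restriction *terminates* if some round changes nothing, and it *refutes* the instance if some $U_{ij}$ becomes empty.

The *steady state* $\mathcal U^*$ is the intersection of the hypotheses over all rounds. A hypothesis is *steady* if $U_{ij}\subseteq U_{ih}\oplus U_{hj}$ for all distinct $i,h,j$.

**Lemma 1.1** *$\mathcal U^*$ is the largest steady hypothesis contained in $\mathcal U^{\rm init}$. If one of its sets is empty, then all the sets become empty after finitely many rounds.*

**Proof:** A steady hypothesis contained in $\mathcal U^{\rm init}$ survives every step. Each $U_{0i}$ is compact, so after one round all the sets are compact. Minkowski sums commute with decreasing intersections of compact sets, so $\mathcal U^*$ is steady. If one set of a steady hypothesis is empty, all are. Finally, a decreasing sequence of compact sets with empty intersection is eventually empty. ■

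#### 1.2.3 Effectively Closed Sets and Size.

A set $K\subseteq[0,1]$ is *effectively closed* if some program, an *enumerator*, lists rational open intervals whose union is the complement of $K$. The Cantor set is an example.

The size parameter $s$ of [13, Section 1.3.4] is the supremum of the number of vertices of any $U_{ij}$ over all sequences of allowed restrictions.

### 1.3 Terminating Cases.

**Result 1:** *For $k=2$, one round reaches the steady state.* After a step on $U_{ij}$, each of its points extends to a valid configuration, and such points are never removed. This is the observation behind two-polygon containment algorithms [2].

**Result 2:** *If the edges of the polygons and container have at most three directions, geometric restriction terminates for every $k$.* Restriction commutes with invertible linear maps. We may therefore assume that the vertices are integral and that the edges lie on the lines $x\in\mathbf Z$, $y\in\mathbf Z$, $x-y\in\mathbf Z$. These lines form a triangular grid.

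The sum of two closed faces of the grid is convex, with integral vertices and edges in the three directions, so it is a union of faces. Each $U^{\rm init}_{ij}$ is the complement of a union of interiors of such sums, so it too is a union of closed faces. Step (1) preserves this property. After one round only finitely many faces remain.

### 1.4 Related Work.

Geometric restriction is due to Daniels and Milenkovic [6, 7], and LP restriction is developed in [13]. Step (1) is a planar case of path consistency [15]. Its one-dimensional form is used for temporal constraints [9], where it terminates on rational data.

It has long been known that numerical constraint propagation can run forever [8]. Bordeaux et al. [5] show that the existence of a fixed point is NP-complete for integer bound propagation, and reduces to linear programming for real linear bounds. Bodirsky and Knäuer [4] prove that it is undecidable whether path consistency is complete for a given finite relation algebra. In their setting each individual run terminates. We know of no earlier undecidability result for a single run of (1).

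Closest in method is the work of Jeż and Okhotin [11]. They show that the greatest solutions of equations over sets of natural numbers, with addition and either union or intersection, are exactly the co-recursively enumerable sets. We borrow their idea of editing a number by adding a sparse set and intersecting with a fixed format. Our use of a real number as a stack is standard [12], as is encoding constraints in teeth on polygons [1, 10]. The new difficulty is that three polygons provide only six sets and one prescribed operation, and a whole computation must fit into them.

Basu et al. [3] compute the least solutions of certain systems over convex sets whose iterates need not stabilize. Section 5 concerns a greatest solution under intersection with nonconvex sets, and uses a different argument.

### 1.5 Outline.

Section 2 expresses an effectively closed set by inclusions between subsets of segments. Section 3 packs these inclusions into one hypothesis for $k=3$. Section 4 builds polygons with that hypothesis as their configuration spaces. Section 5 treats LP restriction. Section 6 proves the main theorem and draws conclusions.

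## 2 Computation.

This section passes from an enumerator to a machine, then to subsets of the line, and then to subsets of segments in the plane.

Fix a rational $\lambda$ with $1/2\le\lambda<1$. Our four directions will have slopes $0,\lambda,1,\infty$. Choose an integer $r$ with $\beta=\lambda^r<1-\lambda$. Then choose an integer $\mu$ so large that

$$\beta(\mu+1)<(1-\lambda)\mu,\qquad \bigl(\lambda+(1-\lambda)\beta\bigr)(\mu+1)<\mu.\tag{2}$$

For example, $\lambda=1/2$ allows $r=\mu=2$. For $d\in\{0,1\}$, put $f_d(\eta)=\lambda\eta+(1-\lambda)d$. The intervals $f_0([0,1])$ and $f_1([0,1])$ cover $[0,1]$.

### 2.1 Register Machines.

A *register machine* is a finite directed graph whose edges are labeled by instructions. It has a counter $\nu\in\{0,1,2,\dots\}$ and a register $\eta\in[0,1]$. The instructions are as follows.

- INC and DEC change $\nu$ by $+1$ and $-1$.
- ZERO changes nothing and is enabled only if $\nu=0$.
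- PUSH$_d$ and POP$_d$ apply $f_d$ and $f_d^{-1}$ to $\eta$.

An instruction is disabled if it would take $\nu$ or $\eta$ out of range. A *run* follows enabled edges, nondeterministically.

We use Minsky's theorem [14, Chapter 14]: a Turing machine can be simulated effectively by a program with two counters, using increments, decrements and zero tests, with the second counter zero between simulated steps.

**Lemma 2.1** *From an enumerator for $K$ we can compute a register machine with a state $q_0$ such that there is an infinite run from $(q_0,0,\xi)$ if and only if $\xi\in K$.*

**Proof:** Consider a Turing machine that works in stages. In stage $l$ it requests a bit $d_l$ and runs the enumerator for $l$ steps. It halts if the intervals listed so far cover
$$J_l=f_{d_1}\circ\dots\circ f_{d_l}([0,1]).$$
The intervals $J_l$ shrink to a point, and the machine runs forever exactly when that point is in $K$. Every point of $[0,1]$ arises from some sequence of bits.

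Simulate this machine with counters $\nu$ and $\nu'$, so that $\nu'=0$ whenever a bit is requested. Store $\nu'$ and a number $\xi\in[0,1]$ together as
$$\eta=f_0^{\nu'}\bigl(f_1^r(\xi)\bigr).$$
The run begins with $r$ instructions PUSH$_1$ to set up this form.

If $\nu'=0$ then $\eta\ge1-\beta>\lambda$. Otherwise $\eta\le\lambda$. Hence PUSH$_0$ increments $\nu'$, and POP$_0$ decrements it and is enabled exactly when $\nu'>0$. The sequence POP$_1^r$ PUSH$_1^r$ can be completed exactly when $\nu'=0$.

To supply a bit, choose $d$ nondeterministically and execute POP$_1^r$ POP$_d$ PUSH$_1^r$. This replaces $\xi$ by $f_d^{-1}(\xi)$. Thus the bits $d_1,\dots,d_l$ can be supplied exactly when the original $\xi$ lies in $J_l$. Give the halting state no outgoing edge. ■

### 2.2 Line Systems.

A *line system* has finitely many unknown sets $X\subseteq\mathbf R$, each with one inclusion $X\subseteq I_X\cap E_X$. Here $I_X$ is a compact rational interval. The expression $E_X$ is built from unknowns and compact rational intervals by $\cup$, $\cap$, $\oplus$ and multiplication by $\lambda^{\pm1}$. Single points and empty unions are allowed. The operations are monotone, so the union of all solutions is the *largest solution*.

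Encode the counter and register by one number, and let $G$ be the closure of the set of codes:
$$\langle\nu,\eta\rangle=\beta^\nu(\mu+\eta),\qquad G=\{0\}\cup\bigcup_{\nu\ge0}\beta^\nu[\mu,\mu+1].$$
By (2) these intervals are disjoint. We call $\nu$ the *level* of $\langle\nu,\eta\rangle$, and give $0$ level $\infty$.

**Lemma 2.2** *If $u,v,w\in G$ and $u=\lambda v+(1-\lambda)w$, then $u$, $v$ and $w$ have the same level.*

**Proof:** If $v$ and $w$ have the same level, then so does $u$. Otherwise let $\nu$ be the smaller of their levels. Since $\lambda\ge1-\lambda$,
$$(1-\lambda)\mu\,\beta^\nu\le u\le\bigl(\lambda+(1-\lambda)\beta\bigr)(\mu+1)\beta^\nu.$$
By (2), $u$ lies strictly between levels $\nu+1$ and $\nu$, a contradiction. ■

Let $I=[-\mu-1,\mu+1]$ and $J\subseteq I$. The largest solution of $X\subseteq I\cap(J\cup\beta X)$ is $\{0\}\cup\bigcup_\nu\beta^\nu J$, because a nonzero number cannot be divided by $\beta$ forever within $I$. So a line system can define $G$ and the sets
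$$G_d^\pm=\{0\}\cup\{\pm(1-\lambda)\langle\nu,d\rangle\mid\nu\ge0\}.$$

Give each state $q$ of the machine of Lemma 2.1 an unknown $X_q$. Require $X_q$ to lie in $I\cap G$ and in the union of the following terms, taken over all edges $q\to q'$.

| Instruction | Term |
|---|---|
| INC | $\beta^{-1}X_{q'}$ |
| DEC | $\beta X_{q'}$ |
| ZERO | $X_{q'}\cap[\mu,\mu+1]$ |
| PUSH$_d$ | $\lambda^{-1}(X_{q'}\oplus G_d^-)$ |
| POP$_d$ | $\lambda X_{q'}\oplus G_d^+$ |

Add one more unknown, $T\subseteq[0,1]\cap(X_{q_0}\oplus\{-\mu\})$.

**Lemma 2.3** *In the largest solution, $T=K$.*

**Proof:** Let $x=\langle\nu,\eta\rangle$ and $X_{q'}\subseteq G$. We claim that $x$ lies in the term of an edge exactly when the instruction is enabled and the code of its result lies in $X_{q'}$. This is immediate for the first three instructions.

For PUSH$_d$, membership means that some $x'\in X_{q'}$ equals $\lambda x+(1-\lambda)w$, where $w$ is $0$ or a code with register value $d$. Lemma 2.2 forces $w=\langle\nu,d\rangle$, and then $x'=\langle\nu,f_d(\eta)\rangle$. The argument for POP$_d$ exchanges $x$ and $x'$.

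By the claim, every code in a solution starts an infinite run, and the codes that start infinite runs form a solution. Now apply Lemma 2.1. ■

### 2.3 Segment Systems.

A *segment system* has finitely many symbols $A$ and rules $A\to B\,B'$. Each symbol has a closed rational segment $S_A\subset\mathbf R^2$, which is a point or has slope $0,\lambda,1$ or $\infty$. A *solution* is a family of sets with
$$X_A\subseteq S_A\cap\bigcup_{A\to BB'}(X_B\oplus X_{B'}).$$
Again there is a largest solution, which we denote by $X^*$.

**Lemma 2.4** *From an enumerator for $K$ we can compute a segment system with distinct symbols $T$ and $N$ such that*
$$S_T=[0,1]\times\{0\},\qquad X_T^*=K\times\{0\},\qquad X^*_N=-S_T,$$
*and such that every rule involves three distinct symbols.*

**Proof:** Identify $\mathbf R$ with the $x$-axis, and give each subexpression of the line system its own symbol. Each subexpression is bounded by a computable number, so its segment can be taken long enough to cut nothing off. The operations are obtained as follows.

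*Constants.* The symbol $Z$ with $S_Z=\{(0,0)\}$ and rule $Z\to ZZ$ has largest value $\{(0,0)\}$. A symbol $A$ whose only rule is $A\to AZ$ has largest value $S_A$. In particular this gives $N$.

*Sum and union.* A sum is a single rule. A union uses the rules $A\to BZ$ and $A\to B'Z$.

*Multiplication.* Adding a long constant segment centered at the origin and intersecting with a second such segment performs a parallel projection. The projections
$$(x,0)\mapsto(x,\lambda x)\mapsto(\lambda x,\lambda x)\mapsto(\lambda x,0)$$
multiply by $\lambda$. Their inverses divide by $\lambda$.

*Intersection.* Given $X$ and $Y$, move $Y$ to the $y$-axis by $(y,0)\mapsto(y,y)\mapsto(0,y)$. Add $X$, intersect with the diagonal, and project to the $x$-axis.

Finally, give each unknown $X$ the segment $I_X$ and the rule $X\to E_XZ$. In any solution, the set of a subexpression's symbol is contained in the value of that subexpression. Conversely, evaluating the subexpressions extends any solution of the line system. Hence the largest solutions agree.

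To make the symbols in each rule distinct, take copies $A^l$, $l\in\mathbf Z_3$, with rules $A^l\to B^{l+1}(B')^{l+2}$. A solution of the old system can be assigned to all three copies. The union of the three copies in a new solution solves the old system. So each copy has the old largest value. ■

## 3 Simulation.

This section turns the system of Lemma 2.4 into a hypothesis $\mathcal V$ on the indices $0,1,2,3$. Scale the system so that all its segments lie in $[-1,1]^2$.

We place copies of the segments, called *cells*, at widely spaced addresses along the $x$-axis. Three addresses should add up only when we intend them to. To give each rule this freedom we use auxiliary one-point cells. These must themselves survive restriction, so we arrange them in cycles. Every cycle depends on $T$, which lets the entire hypothesis vanish when $K$ is empty.

### 3.1 Types.

View the four indices as the vertices of a tetrahedron. A *type* is an ordered pair $(i,j)$ of distinct indices. Complete it to an even permutation $(i,j,h,g)$. We call $h$ the *apex* of the type, $\{i,j,h\}$ its *front face*, and $\{i,j,g\}$ its *back face*.

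Let $\sigma_h(i)$ be the apex of $(i,h)$. Rotating three entries of a permutation preserves parity, which gives two facts.

- **(T1)** The types $(i,h)$ and $(h,j)$ both have apex $g$. Hence $\{i,j,h\}$ is their back face.
- **(T2)** The map $\sigma_h$ is a 3-cycle of the indices other than $h$. The apex of $(h,\sigma_h(i))$ is $i$, and the apex of $(i,\sigma_h(i))$ is not $h$.

### 3.2 Cells and Splits.

Each cell $x$ has a type, a segment $S_x$, and an address $p(x)$. For now, addresses are integer combinations of independent generators.

A *split* $x\to x'x''$ consists of a parent of some type $(i,j)$ with apex $h$, and children of types $(i,h)$ and $(h,j)$, such that $p(x)=p(x')+p(x'')$. By (T1), a split lies in the front face of its parent and in the back face of its children. We will list all the splits explicitly.

#### 3.2.1 Public Cells.

There are two kinds of *public* cells.

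For each symbol $A$ and type $(i,j)$ there is a *main cell* $A_{ij}$ of that type. Its segment is $S_A$, and its address is a new generator.

For each index $h$ there is a *hexagon* of generators $\rho_{h,\tau}$, $\tau\in\mathbf Z_6$. Label its vertices by indices $\kappa_h(\tau)\ne h$ so that $\kappa_h(\tau+1)=\sigma_h(\kappa_h(\tau))$. Its edges are the *rim cells* $R_{h,\tau}$. The cell $R_{h,\tau}$ has type $(\kappa_h(\tau),\kappa_h(\tau+1))$, segment $\{(0,0)\}$, and address $\rho_{h,\tau+1}-\rho_{h,\tau}$.

The rules of a main cell are those of its symbol. Each rim cell has one rule, with right side $T\,N$.

#### 3.2.2 Private Cells.

Build a *gadget* for each public cell $a$ and each of its rules. Let $a$ have type $(i,j)$, let $(i,j,h,g)$ be even, and let the rule have right side $B\,B'$. Put $b=B_{ig}$ and $b'=B'_{gj}$.

The gadget uses hexagon $h$. Choose $\tau_0$ with $\kappa_h(\tau_0)=g$, and write $o_\tau=\rho_{h,\tau}-\rho_{h,\tau_0}$. With a new generator $z$, the gadget has fourteen *private* cells:

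| Cell | Type | Address | Segment |
|---|---|---|---|
| $\ell$ | $(i,h)$ | $z$ | $S_B$ |
| $\ell'$ | $(h,j)$ | $p(a)-z$ | $S_{B'}$ |
| $w_\tau$ | $(\kappa_h(\tau),h)$ | $z-p(b)-o_\tau$ | $\{(0,0)\}$ |
| $w'_\tau$ | $(h,\kappa_h(\tau))$ | $p(a)-z-p(b')+o_\tau$ | $\{(0,0)\}$ |

We call $w_\tau$ and $w'_\tau$ the *spokes*. The splits of the gadget are

$$a\to\ell\,\ell',\qquad \ell\to b\,w_{\tau_0},\qquad \ell'\to w'_{\tau_0}\,b',$$
$$w_\tau\to R_{h,\tau}\,w_{\tau+1},\qquad w'_{\tau+1}\to w'_\tau\,R_{h,\tau}\qquad(\tau\in\mathbf Z_6).$$

The addresses add correctly by inspection, and the types match by (T1) and (T2).

**Lemma 3.1** *No two distinct cells have addresses that are equal up to sign. If three distinct cells satisfy $\pm p(x)\pm p(x')\pm p(x'')=0$, then they form one of the listed splits.*

**Proof:** There is no such relation among two or three public cells. A main address is a generator that occurs in no other public address, and a nonempty set of at most three hexagon edges has a vertex of degree one.

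Each private address contains exactly one generator $z$, with coefficient $\pm1$. A relation involving a private cell therefore involves exactly two, from the same gadget, and any third cell is public.

Up to sign, the private addresses of a gadget are $z-y$, where $y$ is
$$0,\qquad p(a),\qquad p(b)+o_\tau,\qquad p(a)-p(b')+o_\tau$$
for $\ell,\ell',w_\tau,w'_\tau$ respectively. We must decide when the difference of two such values is zero or, up to sign, a public address.

- For $\ell,\ell'$ the difference is $p(a)$, which gives a listed split.
- For two spokes $w$, or two spokes $w'$, it is $\rho_{h,\tau}-\rho_{h,\tau'}$. This is nonzero, and it is public only for adjacent $\tau,\tau'$.
- For $\ell,w_\tau$ it is $p(b)+o_\tau$, and for $\ell',w'_\tau$ it is $o_\tau-p(b')$. These are nonzero, and they are public only for $\tau=\tau_0$.
- Every other difference contains $p(a)$ and at least one of the distinct generators $p(b),p(b')$.

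In the last case, the generators of $p(a)$ occur in no other term. If $a$ is a main cell, this holds because the rule has distinct symbols. If $a$ is a rim cell, it holds because (T2) shows that $a$ is not on hexagon $h$. The difference thus contains a main generator and some other generator, so it is neither zero nor public. ■

### 3.3 The Hypothesis.

Replace the generators by distinct powers $10,10^2,\dots$. Each coefficient in an address is $0$ or $\pm1$. So a signed sum of at most three addresses vanishes only if it vanishes formally, and otherwise it has absolute value at least $10$.

For each cell $x$ of type $(i,j)$, put the segment $(p(x),0)+S_x$ into $V_{ij}$ and its negative into $V_{ji}$. By Lemma 3.1, the segments of each $V_{ij}$ have disjoint projections on the $x$-axis. A hypothesis contained in $\mathcal V$ is thus the same as a family of sets $Y_x\subseteq S_x$.

A *triple* of such a family is a split $x\to x'x''$ together with points $y\in Y_x$, $y'\in Y_{x'}$, $y''\in Y_{x''}$ satisfying $y=y'+y''$.

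Suppose three points of $\mathcal V$ add to zero around a face. Their offsets contribute at most $3$ to the $x$-coordinate, so their signed addresses add to zero. By Lemma 3.1 their cells form a split. Hence $Y$ is steady exactly when the following two conditions hold.

- **(Front)** Every point of every $Y_x$ is the parent in some triple.
- **(Back)** Every point of every $Y_x$ is a child in some triple.

**Lemma 3.2** *No configuration satisfies $t_j-t_i\in V_{ij}$ for all $i\ne j$.*

**Proof:** Such a configuration would select a cell on each of the six edges of the tetrahedron, forming a split on each of the four faces. Each of the six cells would be the parent in its front face. But four splits have only four parents. ■

**Lemma 3.3** *Let $Y^*$ be the largest steady family. Then $Y^*_{T_{01}}=X^*_T$. If $X^*_T$ is empty, every $Y^*_x$ is empty.*

**Proof:** Let $Y$ be steady, and put $X_A=\bigcup_{i,j}Y_{A_{ij}}$. Apply (Front) to a point of $Y_{A_{ij}}$, and then to its two children. This writes the point as a sum of points of $Y_b$ and $Y_{b'}$ for some rule of $A$. So $X$ solves the segment system, and $Y_{T_{ij}}\subseteq X^*_T$ for every type.

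Suppose some $Y_x$ is nonempty. By (Front), we can pass from $x$ to a nonempty spoke, from there to a rim cell, and from there to some $T_{ij}$. Hence $X^*_T$ is nonempty.

Conversely, suppose that $X^*_T$ is nonempty. Define a family $Y^0$ as follows. Put $X_A^*$ on each $A_{ij}$. In each gadget, put $X_B^*$ on $\ell$ and $X_{B'}^*$ on $\ell'$. Put the origin on all spokes and rim cells.

This family satisfies (Front). The only case needing comment is a rim cell, where $0=y+(-y)$ for every $y\in X^*_T$, and $-y\in X^*_N$.

Let $Y$ consist of the points reachable from the spokes by passing from parent to child in triples of $Y^0$. Then $Y$ satisfies (Front). It also satisfies (Back): each spoke is a child of a neighboring spoke, and every other point of $Y$ was reached as a child. In both cases the other child is reachable too.

Any gadget of type $(0,3)$ uses hexagon $1$, so the rim cells of that hexagon are reached. One of them has type $(0,2)$, and its gadget has $b=T_{01}$. Every $y\in X^*_T$ is reached through that gadget. Hence $X^*_T\subseteq Y_{T_{01}}\subseteq Y^*_{T_{01}}$. ■

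## 4 Realization.

This section builds simple polygons with prescribed configuration spaces near the origin. A coarse layout keeps each polygon near one position, and pairs of thin fingers carve out the prescribed sets.

### 4.1 Teeth.

A *tooth* is a set
$$\Theta=\{(x,y)\mid\alpha<x<\alpha',\ y>\phi(x)\},\qquad -21\le\alpha<\alpha'\le21,$$
where $\phi$ is convex and piecewise linear with slopes in $\{0,\lambda,1\}$, $|\phi|\le2$, and all data are rational. A set $V\subseteq[-1,1]^2$ is *combed* if $[-20,20]^2\setminus V$ is covered by finitely many teeth and negatives of teeth, all disjoint from $V$.

**Lemma 4.1** *After scaling $\mathcal V$ into $[-1,1]^2$, each $V_{ij}$ is combed.*

**Proof:** For each segment of $V_{ij}$, take a slightly larger open $x$-interval that meets the projection of no other segment. Over this interval, use the regions above and below the line of the segment. For a vertical segment or a point, use horizontal lines through its top and bottom instead. Over each maximal open subinterval of $(-21,21)$ that meets no projection, use $y>-1$ and $y<1$. ■

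### 4.2 The Polygons.

Figure 1 divides the plane into regions $Q_0,\dots,Q_3$ made of grid squares of side $L$. Dots, and all squares not shown, belong to $Q_0$.

```
. . . . 3 . .
. . . . 3 . .
. . . . 3 . .
. . . 3 3 . .
1 1 1 1 3 . .
1 2 2 3 3 . .
1 2 3 3 . . 2
1 2 2 2 2 2 2
1 1 . . . . .
```

Figure 1: The coarse layout.

The layout has three properties.

- **(L1)** $Q_1,Q_2,Q_3$ and their union $Q$ are simple polygons.
- **(L2)** For every ordered pair $i\ne j$, some square of $Q_i$ lies directly above a square of $Q_j$.
- **(L3)** For $i\ge1$, no nonzero grid translation of $Q_i$ lies in $Q$.

To check (L3), note that $Q_3$ contains the only vertical run of six squares in $Q$. The horizontal run of six in $Q_2$ has one other position in $Q$, and the vertical run of five in $Q_1$ has four. In each of these positions, another square of the region falls outside $Q$.

**Lemma 4.2** *Let $\mathcal V$ be a hypothesis on $0,1,2,3$ whose sets are combed, with covers given. We can compute three simple polygons and a simple container, with edge slopes in $\{0,\lambda,1,\infty\}$, such that*
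$$U_{0i}^{\rm init}=V_{0i},\qquad U_{ij}^{\rm init}\cap[-20,20]^2=V_{ij}.$$

**Proof:** Distances are in the maximum norm. Let the *body* $H_i$ consist of the points at distance at least $10$ from the complement of $Q_i$. Choose the cover for $V_{ji}$ to be the negative of the cover for $V_{ij}$.

For each ordered pair $(i,j)$ and each tooth $\Theta$ in the cover for $V_{ij}$, choose a *site* $o$ on a grid edge that has $Q_i$ above it and $Q_j$ below it. Take $L\ge1000$ large enough that the sites can be at least $100$ from each other and from the grid vertices.

Let $\Theta'=\Theta\cap\{y<200\}$. Attach the closure of $o+\frac12\Theta'$ to $H_i$, and the closure of $o-\frac12\Theta'$ to $H_j$. We call these *mated fingers*. Let $P_i$ be $H_i$ with all its fingers. By (L1), $P_1,P_2,P_3$ and the container complementary to $P_0$ are simple.

Translate $P_j$ by $t$ relative to $P_i$. Since $\Theta'$ is convex, the mated fingers overlap exactly when
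$$t\in\tfrac12\Theta'\oplus\tfrac12\Theta'=\Theta'.$$
The negatives of teeth are handled by the pair $(j,i)$. So every $t\in[-20,20]^2\setminus V_{ij}$ causes an overlap.

Now let $t\in V_{ij}$, so that $\|t\|\le1$. Distinct bodies are at least $20$ apart. A finger is at least $9$ from every body but its own, and fingers at different sites are more than $1$ apart. Only mated fingers could overlap, and they do not, because the teeth avoid $V_{ij}$.

It remains to show that $t\in U_{0i}^{\rm init}$ implies $\|t\|\le20$. The *core* of a grid square is the concentric square of side $L-20$. It lies in the body of its region. Suppose $q\in\mathbf Z^2$ and $\|t-Lq\|<L-20$. Translating by $t$ makes the core of each square of $Q_i$ overlap the core of that square shifted by $Lq$. Hence $Q_i+Lq\subseteq Q$, and $q=0$ by (L3).

The nearest integer vector to $t/L$ is such a $q$, so $\|t\|<L-20$. If a coordinate of $t$ exceeded $20$ in absolute value, the corresponding signed unit vector would be another such $q$. This is impossible. ■

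For these polygons, $U^{\rm init}_{i0}\oplus U^{\rm init}_{0j}\subseteq[-2,2]^2$. Therefore every valid configuration has its differences in $\mathcal V$, and every steady hypothesis in $\mathcal U^{\rm init}$ is contained in $\mathcal V$.

## 5 LP Restriction.

Write $\pi_{ij}$ for the map taking a configuration to $t_j-t_i$, and CH for the convex hull. One iteration of LP restriction [13, Section 2.1.2] forms the feasible region
$$\mathcal F=\{t\mid\pi_{ij}(t)\in{\rm CH}(U_{ij})\text{ for all }i<j\}$$
and replaces each $U_{ij}$ by $U_{ij}\cap\pi_{ij}(\mathcal F)$. The regions $\mathcal F$ are compact and decreasing. Let $\mathcal F^*$ be their intersection. The limit of $U_{ij}$ is then $U_{ij}^\infty=U_{ij}^{\rm init}\cap\pi_{ij}(\mathcal F^*)$.

This section first shows that the limit need not be reached, and then shows how to compute it anyway.

### 5.1 Nontermination.

**Lemma 5.1** *There is an instance with three simple polygons and three edge directions on which LP restriction never terminates.*

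**Proof:** Let $W$ be the union of the segments from the origin to $(1,0)$, $(0,1)$ and $(-1,-1)$. It is combed, using slopes $0$ and $1$ only. Take $y>x$ over $(-2,0)$, $y>0$ over $(0,2)$, and both $y>1$ and $y<\min(x,0)$ over $(-2,2)$. Treat $|x|>1$ as in Lemma 4.1.

Apply Lemma 4.2 with $V_{01}=V_{03}=W$, $V_{02}=-W$, and $V_{12}=V_{13}=V_{23}=\{(0,0)\}$. The first iteration reduces $\mathcal U^{\rm init}$ to $\mathcal V$. From then on $t_1=t_2=t_3$ throughout $\mathcal F$. Since $W\cap{\rm CH}(-W)=\frac12W$, every further iteration scales each $U_{0i}$ by $\frac12$. ■

### 5.2 The Limit.

Call a compact convex set $\mathcal G$ of configurations *hull-steady* if, for all $i<j$, every extreme point of $\pi_{ij}(\mathcal G)$ lies in $U_{ij}^{\rm init}$.

**Lemma 5.2** *$\mathcal F^*$ is the largest hull-steady set.*

**Proof:** If the extreme points of each $\pi_{ij}(\mathcal G)$ lie in the current $U_{ij}$, then $\mathcal G\subseteq\mathcal F$, and these points survive the iteration. By induction, $\mathcal F^*$ contains every hull-steady set.

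After one iteration all the $U_{ij}$ are compact. Convex hulls commute with decreasing intersections of compact planar sets. Hence
$$\pi_{ij}(\mathcal F^*)\subseteq{\rm CH}(U_{ij}^\infty)\subseteq\pi_{ij}(\mathcal F^*),$$
and the extreme points of this set lie in $U_{ij}^\infty$. ■

**Lemma 5.3** *Let $A\subset\mathbf R^2$ be nonempty, compact and convex. Let $B$ be the interior of a convex polygon with at most six vertices, containing no extreme point of $A$. Then there are at most six closed half-planes containing $A$ whose intersection meets $B$ exactly in $A\cap B$.*

**Proof:** If $A$ misses $B$, one separating half-plane suffices. If $A$ is a segment meeting $B$, its endpoints are outside $B$, and the two half-planes of its line suffice.

Otherwise $B$ contains an interior point $v$ of $A$. Every boundary point of $A$ in $B$ lies in the relative interior of an edge of $A$. The endpoints of that edge are extreme, so the edge contains the whole intersection of its line with $B$. Take the half-planes of these edges.

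A point $u\in B\setminus A$ is cut off by the edge through which the segment $vu$ leaves $A$. It is cut off by no other. Indeed, $vu$ would cross the line of that other edge inside $B$, hence on the boundary of $A$, hence at the same exit point.

Each chosen half-plane cuts off a vertex of $B$. No vertex is cut off twice, since nearby points of $B$ would be too. So there are at most six half-planes. ■

**Theorem 5.4** *For every instance, $\mathcal F^*$ is a possibly empty polytope defined by $O(kmn+k^2m^2)$ linear inequalities. Its vertices are algebraic and can be computed exactly. In particular, it is decidable whether LP restriction ever detects infeasibility.*

**Proof:** Enclose $C$ in a rational rectangle, and let $\Omega_j$ be the rectangle of translations that keep $P_j$ inside it. Triangulate the polygons and the region between $C$ and the enclosing rectangle.

Each pair of triangles $\Delta,\Delta'$ belonging to indices $i<j$ gives an *obstacle*, the interior of $\Delta\oplus-\Delta'$. An obstacle has at most six vertices, and there are $M=O(kmn+k^2m^2)$ obstacles. The set $U_{ij}^{\rm init}$ is the plane, or $\Omega_j$ when $i=0$, with the obstacles of $(i,j)$ removed.

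Suppose $\mathcal F^*$ is nonempty. By Lemma 5.2, we can apply Lemma 5.3 to $A_{ij}=\pi_{ij}(\mathcal F^*)$ and each obstacle of $(i,j)$. Let $\mathcal G$ be the polytope obtained by imposing the resulting half-planes on $t_j-t_i$, together with $t_j\in\Omega_j$. It has at most $6M+4k$ inequalities and contains $\mathcal F^*$.

Suppose an extreme point of $\pi_{ij}(\mathcal G)$ lay in an obstacle of $(i,j)$. By the choice of half-planes it would lie in $A_{ij}$. Since $A_{ij}\subseteq\pi_{ij}(\mathcal G)$, it would be extreme in $A_{ij}$, which is impossible. So $\mathcal G$ is hull-steady, and $\mathcal G=\mathcal F^*$ by Lemma 5.2.

It follows that $t\in\mathcal F^*$ if and only if some $6M+4k$ linear inequalities with real coefficients define a bounded hull-steady set containing $t$. This is a first-order formula over the reals with rational coefficients. Tarski's effective quantifier elimination [16] decides whether $\mathcal F^*$ is empty and describes its finite set of vertices, which are therefore algebraic. By compactness, $\mathcal F^*$ is empty exactly when some iteration has an empty feasible region. ■

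## 6 Universality, Size Analysis, and Conclusion.

Section 6.1 assembles the results on geometric restriction, and Section 6.2 derives their consequences for running time and size.

### 6.1 Universality.

**Theorem 6.1** *Fix any four distinct rational directions. From an enumerator for $K\subseteq[0,1]$ we can compute three simple polygons and a simple container, with edges in those directions, and a nondegenerate rational segment $uv$, such that:*

1. *the instance has no valid configuration;*
2. *$uv$ is a connected component of $U_{01}^{\rm init}$, and $U_{01}^*\cap uv=\{u+\xi(v-u)\mid\xi\in K\}$;*
3. *geometric restriction refutes the instance if and only if $K$ is empty.*

*Conversely, for every instance and every rational segment $uv$, the set $\{\xi\in[0,1]\mid u+\xi(v-u)\in U_{ij}^*\}$ is effectively closed.*

**Proof:** List the directions in cyclic order. A rational linear map takes the first, third and fourth to slopes $0$, $1$ and $\infty$. It takes the second to a slope $\lambda\in(0,1)$. If $\lambda<1/2$, compose with $(x,y)\mapsto(x,x-y)$, which replaces $\lambda$ by $1-\lambda$. Restriction commutes with these maps, so we may work with the slopes of Section 2.

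Lemma 2.4 gives a segment system, Section 3 gives $\mathcal V$, and Lemmas 4.1 and 4.2 give the polygons. Let $uv$ be the placed segment of the cell $T_{01}$.

By Lemma 1.1 and the observation after Lemma 4.2, $\mathcal U^*$ is the largest steady hypothesis in $\mathcal V$. Statement 1 follows from Lemma 3.2. Statements 2 and 3 follow from Lemmas 3.3 and 1.1.

For the converse, each round produces closed rational polygonal sets that can be computed exactly. An enumerator lists the parts of $uv$ removed by successive rounds. ■

### 6.2 Size Analysis.

**Corollary 6.2** *Fix four distinct rational directions, and consider instances with three simple polygons and a simple container whose edges have these directions.*

1. *It is undecidable whether geometric restriction refutes an instance, and it is undecidable whether it terminates.*
2. *On the instances where it terminates, neither the number of rounds nor the number of vertices created is bounded by a computable function of the input.*
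3. *On some instance, steps of the form (1) alone create unboundedly many vertices, so $s=\infty$.*
4. *On some fixed instance, membership of a rational point in $U_{01}^*$ is undecidable.*

**Proof:** Given a Turing machine, let $K$ be empty if the machine halts and the Cantor set otherwise. An enumerator lists the complement of the Cantor set while simulating the machine. If the machine halts, it also lists $(-1,2)$. Apply Theorem 6.1.

If the machine halts, restriction refutes the instance and terminates. If not, restriction never refutes it, and $U_{01}\cap uv$ decreases to a Cantor set. Choose points in any finite number of its gaps. They are all eventually removed, so the number of components of $U_{01}$ tends to infinity. In particular, restriction does not terminate. This proves statements 1 and 3.

A computable bound as in statement 2 would decide halting: run restriction until it refutes the instance or exceeds the bound.

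For statement 4, let $K$ consist of $0$ and the numbers $2^{-e}$ such that the $e$th Turing machine does not halt. ■

### 6.3 Conclusion.

Containment of three polygons takes polynomial time [13], yet no algorithm can tell whether geometric restriction will settle a given instance. The threshold is exact: termination is guaranteed for two polygons or three edge directions, and undecidable for three polygons with any four directions. LP restriction does not become undecidable in this way. Although its iterations may never end, its limit has a polynomial number of facets.

Two questions remain open. Our construction uses configuration spaces of zero area, and we do not know whether undecidability persists when each step discards isolated segments and points. Also, Theorem 5.4 relies on quantifier elimination, and we do not know how efficiently the limit of LP restriction can be found.
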